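# A SHARP THRESHOLD IN THE CONDITIONAL LAW OF LARGE NUMBERS FOR STATIONARY NELSON PROCESSES ON THE TORUS OF DIMENSION $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We condition $n$ independent Brownian particles on the flat torus of dimension $d\ge3$ to keep their empirical measure, at all times in $[0,1]$, within 1-Wasserstein distance $cn^{-1/d}$ of a smooth positive flow $(\nu_t)$. Let $c_*=\kappa\max_t\int\nu_t^{1-1/d}$, where $\kappa$ is the random matching constant. If $c>c_*$, the empirical law of the paths converges to the entropy minimizer, the Nelson process. If $c<c_*$, the conditioning event has probability at most $\exp(-an^{1+2/d})$, so that entropy no longer governs it. When the flow is constant in time, we prove that the law of large numbers itself breaks down at $c_*$. For all $c$ in a nonempty interval $(q,c_*)$, the event has positive probability, but the particles lose a fixed fraction of their mean quadratic variation and every limit law has a part which is singular with respect to Wiener measure.

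## 1. Introduction

**1.1. Motivation.** Let $X^1,\dots,X^n$ be independent Brownian motions on $S=\mathbb R^d/\mathbb Z^d$ with uniform initial law. Let $R$ be their common law on $\Omega=C([0,1],S)$ and $L_n=\frac1n\sum_i\delta_{X^i}$ their empirical measure. The *Nelson process* of a flow $\nu=(\nu_t)$ of probability measures is the solution $\bar Q$ to

$$\textit{minimize } I(Q\mid R)\textit{ subject to } Q_t=\nu_t\textit{ for all } 0\le t\le1, \tag{1}$$

where $I$ is the relative entropy.

In [15], Léonard motivates such problems by a conditional law of large numbers. Since the exact constraint has probability zero, it is replaced by a neighbourhood of size $\delta$. For tubes in the 1-Wasserstein distance $W$, his Theorem 2.1 takes the form

$$\lim_{\delta\to0}\ \lim_{n\to\infty}\ \mathbb P\Big(L_n\in\cdot\ \Big|\ \sup_tW(L_n(t),\nu_t)<\delta\Big)=\delta_{\bar Q}. \tag{2}$$

We ask how far (2) can be improved by letting $\delta=\delta_n$ shrink with $n$. One might expect a more accurate observation to do no harm as long as it has positive probability. We show that this is false.

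Take $d\ge3$, a smooth positive flow which is constant in time, and $\delta_n=cn^{-1/d}$. There are constants $q<c_*$ which separate three regimes.

- If $c>c_*$, the conditioned $L_n$ converges to $\bar Q$.
- If $q<c<c_*$, the conditioning is well defined for large $n$, but the conditioned $L_n$ stays away from $\bar Q$ and from every other law of finite entropy.
- If $c<q$, the conditioning event is empty for infinitely many $n$.

The simplest example is the uniform flow, for which $\bar Q=R$. Brownian particles which are required to remain slightly more evenly spread than a typical sample are no longer Brownian in the limit.

**1.2. The mechanism.** For a constant flow, we are conditioning a Brownian motion in $S^n$ to stay in an open set $D$. Below $c_*$, moving the particles of any $x\in D$ independently over a large multiple of their spacing raises the transport cost by a definite amount. We write a localized version of this increase as the divergence of a vector field $F$. Each component of $F$ is of order $n^{-1/d}$, and its derivative is bounded in operator norm.

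For small $\tau>0$, the path $X-\tau F(X)$ is then macroscopically indistinguishable from $X$, but its martingale part has a smaller bracket. The confinement also produces a large drift, which cancels when time is read in both directions. This comparison costs a factor $e^{Cn}$, because the ground state of $D$ can be chosen symmetric in the particles. A deviation of the quadratic variation over $m$ time steps costs $e^{-amn}$, which dominates for large fixed $m$.

**1.3. Outline of the paper.** The results are Theorems 2.1 and 2.2 in Section 2. Section 3 gathers classical tools. The proofs are in Section 4, except for a lemma on random matching which is postponed to Section 5.

**1.4. About the literature.** Conditional limit theorems of the type (2) go back to Csiszár [5] and to Stroock and Zeitouni [18]; see also ([6], Section 7.3). The large deviation approach to Nelson processes is developed by Cattiaux and Léonard [3]. Chaintron, Conforti and Reygner [4] study optimality conditions and stability for the Gibbs principle under infinitely many constraints.

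The closest work is that of Cattiaux and Gozlan [2], who let the enlargement of the constraint depend on $n$. They obtain sufficient conditions from metric entropy, for instance $\delta_n=n^{-\alpha}$ with $\alpha<1/(d+2)$ for samples in a compact $d$-dimensional manifold. They also treat Nelson processes, with enlargements defined by a metric on path laws. After their Theorem 3.7, about a scalar constraint, they observe that their only examples of optimality are events of probability zero. Our Theorem 2.1-(a) follows their scheme, with a sharper estimate as input. Our main contribution is the converse, Theorem 2.2.

The constant $\kappa$ comes from random matching; see Dobrić and Yukich [8] and Dereich, Scheutzow and Schottstedt [7]. We need to know that allowing transport to the boundary does not lower it. Equalities of this kind were conjectured in [1] and [7] and proved for the quadratic cost in [10]; see also [11]. We include a proof for the distance cost.

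Three classical ideas enter the converse. Independent displacements make a configuration locally Poisson (Dobrushin [9]). A corrector bounds a diffusion coefficient from above (Kipnis and Varadhan [12], Spohn [17]). Forward and backward martingales eliminate a reversible drift (Lyons and Zheng [16]).

**1.5. Notation.** Throughout, $d\ge3$ and $\varepsilon=n^{-1/d}$. Brownian motion has generator $\frac12\Delta$. The torus carries its geodesic distance $|z-z'|$, and

$$W(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu');\ f\text{ is 1-Lipschitz}\Big\}.$$

Measures are identified with their densities, and spaces of probability measures carry the weak topology.

For $x\in S^n$ we put $\mu_x=\frac1n\sum_i\delta_{x_i}$. Thus $L_n(t)=\mu_{X_t}$ with $X=(X^1,\dots,X^n)$. Increments of a path are always those of a continuous lift to Euclidean space. We write $[\omega]=\sup_{s\ne t}|\omega_t-\omega_s|/|t-s|^{1/4}$. The positive constants $a$ and $C$ do not depend on $n$ and may change from line to line.

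## 2. Conditioning on a thin tube

**2.1. The matching constant.** For a probability density $\rho$, let $w_n(\rho)$ be the mean Wasserstein distance between $\rho$ and the empirical measure of $n$ independent points with law $\rho$.

We use ([7], Theorem 2) with $p=1$. For the uniform law on the Euclidean cube $[0,1]^d$, it states that $n^{1/d}w_n$ converges to some $\kappa\in(0,\infty)$. For any density $\rho$ on this cube, it states that

$$\limsup_n n^{1/d}w_n(\rho)\le c_*(\rho):=\kappa\int\rho^{1-1/d}. \tag{3}$$

The projection of the cube onto $S$ is 1-Lipschitz, so (3) also holds on $S$. We set

$$c_*(\nu)=\max_{0\le t\le1}c_*(\nu_t),\qquad q(\rho)=\limsup_n\ n^{1/d}\min_{x\in S^n}W(\mu_x,\rho).$$

**2.2. Assumptions.** The conditioning event is

$$A_n=\Big\{\sup_{0\le t\le1}W(L_n(t),\nu_t)<\delta_n\Big\},$$

and our hypotheses are the following.

$(H_\nu)$ The function $(t,z)\mapsto\nu_t(z)$ is positive and $C^\infty$ on $[0,1]\times S$, and each $\nu_t$ is a probability density.

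$(H_\delta)$ We have $0<\delta_n\to0$ and $n^{1/d}\delta_n\to c\in[0,\infty]$.

*Comments about the assumptions.* Put $j_t=-\nabla\Delta^{-1}\partial_t\nu_t$. The diffusion with initial law $\nu_0$ and drift $(j_t+\frac12\nabla\nu_t)/\nu_t$ has marginals $\nu_t$ and finite entropy. As $I(\cdot\mid R)$ is inf-compact and strictly convex, (1) has a unique solution $\bar Q$.

The flow of the vector field $j_t/\nu_t$ carries $\nu_s$ to $\nu_t$. It is $e^{C|t-s|}$-Lipschitz and moves points by at most $C|t-s|$. Hence

$$W(\nu_s,\nu_t)\le C|t-s|,\qquad w_n(\nu_t)\le e^{C|t-s|}w_n(\nu_s). \tag{4}$$

**2.3. Statement of the results.**

**Theorem 2.1** (General flows). *Assume $(H_\nu)$ and $(H_\delta)$.*

(a) *If $c>c_*(\nu)$, then $\frac1n\log\mathbb P(A_n)\to-I(\bar Q\mid R)$, and every open set $G\ni\bar Q$ satisfies*
$$\limsup_n\frac1n\log\mathbb P(L_n\notin G\mid A_n)<0.$$
*For each $k$, the law of $(X^1,\dots,X^k)$ given $A_n$ converges to $\bar Q^{\otimes k}$ in total variation.*

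(b) *If $c<c_*(\nu)$, there is $a>0$ such that $\mathbb P(A_n)\le\exp(-an^{1+2/d})$ for all large $n$.*

To describe the conditioned paths below the threshold, we introduce the mean discrete quadratic variation

$$V_m(Q)=\int_\Omega\sum_{k=1}^m|\omega_{k/m}-\omega_{(k-1)/m}|^2\,Q(d\omega).$$

Note that $V_m(R)=d$ for every $m$.

**Theorem 2.2** (Failure of the conditional law of large numbers). *Assume $(H_\nu)$ and $(H_\delta)$, with $\nu_t=\rho$ for all $t$. Then $q(\rho)<c_*(\rho)$. If*
$$q(\rho)<c<c_*(\rho),$$
*there are positive constants $a,C,\eta,m_0$, depending only on $d,\rho,c$, with the following properties.*

(a) *For all large $n$,*
$$\exp(-Cn^{1+2/d})\le\mathbb P(A_n)\le\exp(-an^{1+2/d}).$$

(b) *For all large $n$ and all integers $m$ with $m_0\le m\le an^{2/d}$,*
$$\mathbb P\big(V_m(L_n)\ge d-\eta\mid A_n\big)\le e^{-amn}.$$

(c) *For every probability measure $Q\ll R$, in particular for $Q=\bar Q$, and every $r>0$, there is an open set $G\ni Q$ such that*
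$$\limsup_n\frac1n\log\mathbb P(L_n\in G\mid A_n)\le-r.$$

(d) *The laws $\mathbb P(L_n\in\cdot\mid A_n)$ are tight, and their limit points are carried by*
$$\mathcal Z=\{Q;\ V_m(Q)\le d-\eta\text{ for all }m\ge m_0\}.$$
*The limit points of $\mathbb P(X^1\in\cdot\mid A_n)$ belong to $\mathcal Z$. Every $Q\in\mathcal Z$ has an $R$-singular part of mass at least $\eta/d$.*

Let us make the scope of these results precise.

- If $c<q(\rho)$, then $A_n$ is empty infinitely often, by the definition of $q$. For constant flows, only the two values $c=q(\rho)$ and $c=c_*(\rho)$ are left undecided.
- For flows which depend on time, Theorem 2.1 locates the breakdown of the entropic formula for $\mathbb P(A_n)$. We prove the breakdown of the law of large numbers for constant flows only.
- We do not identify the limit laws below the threshold.

## 3. A short reminder

**3.1. Brownian motion.** By Fernique's theorem,

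$$\int e^{\theta_0[\omega]^2}\,R(d\omega)<\infty\quad\text{for some }\theta_0>0. \tag{5}$$

For an open set $D\subset S^n$, let $P^D_t$ be the semigroup of Brownian motion killed on leaving $D$. For $t>0$ it is compact and self-adjoint on $L^2$, with norm $e^{-t\lambda(D)}$, where

$$\lambda(D)=\inf\Big\{\tfrac12\int|\nabla\phi|^2;\ \phi\in C^\infty_c(D),\ \|\phi\|_2=1\Big\}.$$

If $D\neq\emptyset$, there is a nonzero $\Psi\ge0$ with $P_t^D\Psi=e^{-t\lambda(D)}\Psi$ for all $t$. If $D$ is connected, $\Psi$ is smooth and positive in $D$, where it solves $-\frac12\Delta\Psi=\lambda(D)\Psi$.

**3.2. Poisson processes.** Total variation distance means $\sup_A|P(A)-P'(A)|$. We use three standard facts.

(P1) Take independent points with laws $m_i$. Their restriction to a set $K$ is within distance $\sum_im_i(K)^2$ of the Poisson process on $K$ with intensity $\sum_im_i$. This is Le Cam's coupling [14].

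(P2) Poisson processes with intensities $g$ and $g'$ are within distance $\int|g-g'|$.

(P3) If adding a point changes a functional of a Poisson process of total intensity $t$ by at most $r$, its variance is at most $tr^2$. This is the Poincaré inequality ([13], Chapter 18).

**3.3. A martingale estimate.** We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms.

**Lemma 3.1.** *Let $N=\int\Sigma\,dB$, where $B$ is a Euclidean Brownian motion, $\|\Sigma\|_{op}\le2$ and $\|\Sigma\|^2_{HS}\le v$. For $0<\theta<1/8$ and $s<t$,*
$$\mathbb E\Big[\exp\frac{\theta|N_t-N_s|^2}{t-s}\ \Big|\ \mathcal F_s\Big]\le\exp\frac{\theta v}{1-8\theta}.$$

*Proof.* By scaling, take $s=0$ and $t=1$. The function $\alpha(u)=\theta/(1-8\theta(1-u))$ satisfies $\alpha'=-8\alpha^2$. By Itô's formula, the drift of $\exp(\alpha(u)|N_u|^2-v\int_0^u\alpha)$ is this process multiplied by
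$$\alpha'|N|^2+2\alpha^2|\Sigma^TN|^2+\alpha(\|\Sigma\|_{HS}^2-v)\le0.$$
It is therefore a supermartingale. Finally, $\alpha(1)=\theta$ and $\alpha\le\theta/(1-8\theta)$. □

## 4. The proofs of the results of Section 2

**4.1. Above the threshold.** We prove Theorem 2.1-(a). Choose $\gamma>0$ with $c>c_*(\nu)+3\gamma$. Applying (3) on a fine finite grid of times and using (4), we get $\sup_tw_n(\nu_t)\le(c_*(\nu)+\gamma)\varepsilon$ for large $n$.

Under $\bar Q^{\otimes n}$, the points $X^i_t$ are independent with law $\nu_t$. The bounded differences inequality gives
$$\bar Q^{\otimes n}\big(W(L_n(t),\nu_t)>(c_*(\nu)+2\gamma)\varepsilon\big)\le\exp(-an^{1-2/d}).$$
Take a union bound over the times $k/n^2$. Between two consecutive such times, $W(L_n(t),\nu_t)$ varies by at most
$$Cn^{-2}+n^{-1/2}\cdot\frac1n\sum_i[X^i].$$
By (5) and the entropy inequality, $\int[\omega]\,d\bar Q<\infty$. As $n^{-1/2}=o(\varepsilon)$, it follows that $\bar Q^{\otimes n}(A_n)\to1$.

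Write $\bar I=I(\bar Q\mid R)$. For every $r>0$,
$$\mathbb P(A_n)\ge e^{-n(\bar I+r)}\,\bar Q^{\otimes n}\Big(A_n,\ \sum_i\log\frac{d\bar Q}{dR}(X^i)\le n(\bar I+r)\Big),$$
and the last probability tends to 1 by the law of large numbers.

Conversely, let $\mathcal C$ be a closed set of path laws. Apply Sanov's upper bound to $\mathcal C\cap\{\sup_tW(Q_t,\nu_t)\le\delta\}$ and let $\delta\downarrow0$. By inf-compactness,
$$\limsup_n\frac1n\log\mathbb P(L_n\in\mathcal C,\ A_n)\le-\inf\{I(Q\mid R);\ Q\in\mathcal C,\ Q_t=\nu_t\text{ for all }t\}.$$
The infimum exceeds $\bar I$ if $\bar Q\notin\mathcal C$. This proves the first two assertions.

Let $P_n=\mathbb P(X\in\cdot\mid A_n)$, and let $Q_n$ be its one-particle marginal. We know that $Q_n\to\bar Q$ weakly, and
$$I(P_n\mid Q_n^{\otimes n})+nI(Q_n\mid R)=-\log\mathbb P(A_n)=n\bar I+o(n).$$
By lower semicontinuity, $I(Q_n\mid R)\to\bar I$ and $I(P_n\mid Q_n^{\otimes n})=o(n)$. With $Q_n'=(Q_n+\bar Q)/2$, lower semicontinuity also gives
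$$I(Q_n\mid Q'_n)+I(\bar Q\mid Q'_n)=I(Q_n\mid R)+\bar I-2I(Q'_n\mid R)\to0.$$
By superadditivity, the $k$-particle marginal of $P_n$ has entropy at most $I(P_n\mid Q_n^{\otimes n})/\lfloor n/k\rfloor\to0$ with respect to $Q_n^{\otimes k}$. Pinsker's inequality completes the proof. □

**4.2. A vector field with positive divergence.** Let $\Pi_t$ be a Poisson process of intensity $t$ on $K_0=[0,1]^d$. For a set $\mathcal G$ of functions on $K_0$, put
$$\sigma_t=t^{1/d-1}(\Pi_t-t\,dz),\qquad e_t(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\sigma_t(f).$$
Let $\mathcal L_0$ be the set of 1-Lipschitz functions on $K_0$ which vanish on $\partial K_0$. The next lemma is proved in Section 5.

**Lemma 4.1.** *We have $\liminf_{t\to\infty}e_t(\mathcal L_0)\ge\kappa$.*

**Proposition 4.2.** *Let $\Lambda\ge1$ and $\gamma>0$. There are $C_0$ and $n_0$, depending only on $d,\Lambda,\gamma$, with the following property. For every $\Lambda$-Lipschitz probability density $\rho$ with $\Lambda^{-1}\le\rho\le\Lambda$ and every $n\ge n_0$, there is a smooth field $F=(F_1,\dots,F_n):S^n\to(\mathbb R^d)^n$ such that*
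$$\max_i|F_i|\le C_0\varepsilon\quad\text{and}\quad\|DF\|_{op}\le C_0\quad\text{on }S^n, \tag{6}$$
$$\operatorname{div}F(x)\ge\gamma n\quad\text{whenever }W(\mu_x,\rho)\le(c_*(\rho)-4\gamma)\varepsilon. \tag{7}$$

*Proof.* We choose constants $L,b,T$ in this order, and then take $n$ large.

*Step 1: a localized cost.* By Lemma 4.1, there is $L\ge1$ such that $e_t(\mathcal L_0)\ge\kappa-\gamma/4$ for all $t\ge L^d/\Lambda$. Divide $S$ into equal cubes $K$ of side $\ell\in[L\varepsilon,2L\varepsilon]$. There are at most $n$ of them.

For a signed measure $\sigma$, let $B_K(\sigma)$ be the supremum of $\int_Kf\,d\sigma$ over the 1-Lipschitz functions on $K$ which vanish on $\partial K$. Such functions glue into a 1-Lipschitz function on $S$. Hence $\sum_KB_K(\mu-\mu')\le W(\mu,\mu')$.

For a point configuration $\Pi$ and for $x\in S^n$, define
$$u_K(\Pi)=\min\{b,\ \varepsilon^{-1}B_K(\Pi-n\rho)\},\qquad U(x)=\sum_Ku_K(n\mu_x).$$
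Since each $B_K$ is a seminorm,
$$U(x)\le\frac n\varepsilon W(\mu_x,\rho),\qquad|U(x)-U(y)|\le\frac1\varepsilon\sum_i|x_i-y_i|. \tag{8}$$

Let $\rho_K$ be the mean of $\rho$ on $K$, and let $\Pi^K$ be a Poisson process on $K$ with intensity $n\rho_K$. Its mean number of points $t_K=n\rho_K\ell^d$ lies in $[L^d/\Lambda,\Lambda(2L)^d]$. By scaling,
$$\varepsilon^{-1}\mathbb EB_K(\Pi^K-n\rho_K)=n|K|\rho_K^{1-1/d}e_{t_K}(\mathcal L_0).$$
Jensen's inequality gives $\int\rho^{1-1/d}\le\sum_K|K|\rho_K^{1-1/d}\le1$. The sum of these expectations is thus at least $n(c_*(\rho)-\gamma/4)$.

Replacing the subtracted density $n\rho_K$ by $n\rho$ changes the sum by at most $\sqrt d\Lambda n\ell^2/\varepsilon=o(n)$. Moreover,
$$\varepsilon^{-1}B_K(\Pi^K-n\rho)\le2L(\Pi^K(K)+t_K),$$
and the right-hand side has a uniformly bounded second moment. We can therefore fix $b$ so that truncation lowers each expectation by at most $\gamma/4$. For large $n$ this yields
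$$\sum_K\mathbb Eu_K(\Pi^K)\ge n(c_*(\rho)-\gamma). \tag{9}$$

*Step 2: independent displacements.* Let $\chi$ be an even probability density which is the square of a smooth function supported in the unit ball of $\mathbb R^d$. Let $\xi=(\xi_1,\dots,\xi_n)$ have independent components with density $\chi$. Write $\chi_s$ for the density of $s\xi_1$, and put $U_s(x)=\mathbb EU(x+s\xi)$.

Take $x$ as in (7). By (8),
$$U_{\gamma\varepsilon}(x)\le n(c_*(\rho)-3\gamma). \tag{10}$$

Now let $s=T\varepsilon$ with $T>\gamma$. Each point $x_i+s\xi_i$ falls in a given cube with probability at most $\|\chi\|_\infty(2L/T)^d$. Let $\Delta_K$ be the total variation distance between the law of the displaced configuration in $K$ and that of $\Pi^K$. By (P1) and (P2),
$$\frac1n\sum_K\Delta_K\le\|\chi\|_\infty(2L/T)^d+\|\chi_s*(\mu_x-\rho)\|_1+\Lambda(s+\sqrt d\,\ell).$$
Using an optimal coupling and $c_*(\rho)\le\kappa$, we bound the middle term by
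$$\|\nabla\chi\|_1W(\mu_x,\rho)/s\le\kappa\|\nabla\chi\|_1/T.$$
Fix $T$ so that $b\sum_K\Delta_K\le\gamma n$ for large $n$. Since $0\le u_K\le b$, (9) gives
$$U_{T\varepsilon}(x)\ge n(c_*(\rho)-2\gamma). \tag{11}$$

*Step 3: the field.* Set
$$F(x)=\int_{\gamma\varepsilon}^{T\varepsilon}\mathbb E[\xi\,U(x+s\xi)]\,ds.$$
It is smooth, being a convolution with a smooth kernel. As $U$ is Lipschitz,
$$\operatorname{div}F(x)=\int_{\gamma\varepsilon}^{T\varepsilon}\mathbb E[\xi\cdot\nabla U(x+s\xi)]\,ds=U_{T\varepsilon}(x)-U_{\gamma\varepsilon}(x).$$
Thus (7) follows from (10) and (11).

Since $\xi_i$ is centered, in $\mathbb E[\xi_iU(x+s\xi)]$ we may subtract from $U$ its value with $\xi_i$ replaced by $0$. By (8), this expectation has norm at most $s/\varepsilon$. Hence $|F_i|\le T^2\varepsilon$.

It remains to bound $DF$. The variables $\zeta_i=-\nabla\log\chi(\xi_i)$ are independent, centered and square integrable. For $v,w\in(\mathbb R^d)^n$, an integration by parts gives
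$$\partial_v\,\mathbb E\big[(w\cdot\xi)\,u_K(n\mu_{x+s\xi})\big]=\frac1s\,\mathbb E\big[\big((w\cdot\xi)(v\cdot\zeta)-w\cdot v\big)\,u_K(n\mu_{x+s\xi})\big]. \tag{12}$$

Fix $x$ and let $J_K=\{i;\ \operatorname{dist}(x_i,K)\le2T\varepsilon\}$. Near $x$, the function $u_K(n\mu_{\cdot+s\xi})$ involves only the particles in $J_K$. On the left-hand side of (12) we may therefore replace $v,w$ by their restrictions $v_K,w_K$ to $J_K$. By the Cauchy–Schwarz inequality, (12) is then at most $Cb|v_K||w_K|/s$ in absolute value.

Each index belongs to at most $(4T+2)^d$ of the sets $J_K$. Summing over $K$ and integrating in $s$, we obtain $\|DF\|_{op}\le Cb(4T+2)^d\log(T/\gamma)$. □

**4.3. The change of speed.** We prove Theorem 2.1-(b). Let $D$ be an open subset of the set in (7), and let $\phi\in C_c^\infty(D)$ with $\|\phi\|_2=1$. Then
$$\gamma n\le\int\phi^2\operatorname{div}F=-2\int\phi\,\nabla\phi\cdot F\le2C_0\varepsilon\sqrt n\,\|\nabla\phi\|_2.$$
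Therefore
$$\lambda(D)\ge\frac{\gamma^2}{8C_0^2}\,n^{1+2/d}. \tag{13}$$

Choose $\gamma>0$ and a closed interval $J$ of positive length on which $c_*(\nu_t)\ge c+6\gamma$. By (4), we can cut $J$ into finitely many intervals $[t_k,t_{k+1}]$ on which $W(\nu_t,\nu_{t_k})\le\gamma\varepsilon$. For large $n$, the event $A_n$ forces $X$ to stay during $[t_k,t_{k+1}]$ in
$$D_k=\{x;\ W(\mu_x,\nu_{t_k})<(c+2\gamma)\varepsilon\}.$$
All the densities $\nu_t$ satisfy the hypotheses of Proposition 4.2 with the same $\Lambda$. By the Markov property and (13),
$$\mathbb P(A_n)\le\prod_k\|P^{D_k}_{t_{k+1}-t_k}\|\le\exp\Big(-\frac{\gamma^2|J|}{8C_0^2}\,n^{1+2/d}\Big).\qquad\square$$

**4.4. A lower bound for the probability of the tube.** In this subsection and the next, $\nu_t=\rho$ and $q(\rho)<c<c_*(\rho)$. Fix $\gamma>0$ with $q(\rho)+3\gamma\le c\le c_*(\rho)-5\gamma$. Put
$$D=\{x\in S^n;\ W(\mu_x,\rho)<\delta_n\},\qquad\lambda=\lambda(D).$$
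Then $A_n=\{X_t\in D\text{ for all }t\}$.

Although $\lambda$ is of order $n^{1+2/d}$, the next estimate has an error of order $n$ only. This precision is what allows a conclusion in the weak topology.

**Proposition 4.3.** *For large $n$, we have $\lambda\le Cn^{1+2/d}$ and $\mathbb P(A_n)\ge e^{-\lambda-Cn}$.*

*Proof.* For large $n$, some $x^o$ satisfies $W(\mu_{x^o},\rho)\le(q(\rho)+\gamma)\varepsilon$. Hence $D$ contains the product of the balls of radius $\gamma\varepsilon$ around the points $x_i^o$. This gives $\lambda\le Cn\varepsilon^{-2}$.

Let $\Psi\ge0$ be an eigenfunction as in Section 3.1, extended by zero. Since $D$ is invariant under permutations of the particles, we may average $\Psi$ over them and assume it symmetric.

The heat kernel of $S$ at time $\varepsilon^2$ is at most $p(z,z')=C\varepsilon^{-d}e^{-|z-z'|/\varepsilon}$. For $y\in S^n$, put $g_y(z)=\int p(z,z')\,\mu_y(dz')$. The identity $\Psi=e^{\lambda\varepsilon^2}P^D_{\varepsilon^2}\Psi$ and the symmetry of $\Psi$ give, for $x\in D$,
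$$\begin{aligned}\Psi(x)&\le e^{Cn}\int\frac1{n!}\sum_{\pi\in\mathfrak S_n}\prod_ip(x_i,y_{\pi(i)})\,\Psi(y)\,dy\\&\le e^{Cn}\,\frac{n^n}{n!}\int\prod_ig_y(x_i)\,\Psi(y)\,dy.\end{aligned}$$

The function $\log g_y$ is $\varepsilon^{-1}$-Lipschitz. By the definition of $D$ and Jensen's inequality,
$$\frac1n\sum_i\log g_y(x_i)\le\frac{\delta_n}\varepsilon+\int\log g_y\,d\rho\le\frac{\delta_n}\varepsilon+\log\int g_y\,d\rho\le C.$$
As $n^n/n!\le e^n$, we obtain $\|\Psi\|_\infty\le e^{Cn}\|\Psi\|_1$. Consequently,
$$\mathbb P(A_n)=\int P_1^D\mathbf 1\ge\frac{\int P^D_1\Psi}{\|\Psi\|_\infty}=e^{-\lambda}\frac{\|\Psi\|_1}{\|\Psi\|_\infty}\ge e^{-\lambda-Cn}.\qquad\square$$

**4.5. The loss of quadratic variation.** For large $n$, Proposition 4.2 provides a field $F$ which satisfies (6), with $\operatorname{div}F\ge\gamma n$ on $D$. For $\tau\ge0$, consider the path $Y_t=X_t-\tau F(X_t)$, lifted to $(\mathbb R^d)^n$, and put $\Sigma=\mathrm{Id}-\tau DF$.

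For a smooth positive function $h$ on $S^n$, let $P^h$ be the law of the diffusion $dX=\nabla\log h(X)\,dt+dB$ with uniform initial law. Define the path functional
$$M_t=Y_t-Y_0-\int_0^t\beta(X_s)\,ds,\qquad\beta=\Sigma\nabla\log h-\frac\tau2\Delta F.$$
By Itô's formula, $M=\int\Sigma(X)\,dB$ under $P^h$.

**Lemma 4.4.** *Let $\|\cdot\|$ be a measurable $[0,\infty]$-valued seminorm on continuous paths in $(\mathbb R^d)^n$, which vanishes on constants and is invariant under time reversal. For large $n$ and all $r>0$,*
$$\mathbb P(\|Y\|\ge r\mid A_n)\le2e^{Cn}\sup_hP^h(A_n,\ \|M\|\ge r)^{1/2},$$
*where $C$ is the constant of Proposition 4.3.*

*Proof.* Let $E\subset D$ be compact and $A_E=\{X_t\in E\text{ for all }t\}$. The ground states of the connected components of $D$ together form a smooth positive function $h_0$ on $D$, with $-\frac12\Delta h_0\ge\lambda h_0$. Take $\varphi\in C_c^\infty(D)$, with values in $[0,1]$ and equal to 1 near $E$. Put $h=\varphi h_0+1-\varphi$.

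By Girsanov's theorem, the density of $P^h$ with respect to $R^{\otimes n}$ is
$$Z=\frac{h(X_1)}{h(X_0)}\exp\Big(-\int_0^1\frac{\Delta h}{2h}(X_t)\,dt\Big).$$
Let a star denote evaluation on the reversed path. Both $R^{\otimes n}$ and $A_E$ are invariant under reversal, and $ZZ^*\ge e^{2\lambda}$ on $A_E$. For any event $\Gamma\subset A_E$, the Cauchy–Schwarz inequality and $\mathbb EZ^*=1$ give
$$\mathbb P(\Gamma)\le e^{-\lambda}\,\mathbb E\big[\mathbf 1_\Gamma\sqrt{ZZ^*}\big]\le e^{-\lambda}P^h(\Gamma)^{1/2}. \tag{14}$$

On the other hand, for every path,
$$M_t+M^*_{1-t}=2Y_t-Y_0-Y_1-\int_0^1\beta(X_s)\,ds.$$
Hence $2\|Y\|\le\|M\|+\|M^*\|$. By reversibility and (14),
$$\mathbb P(A_E,\ \|Y\|\ge r)\le2\,\mathbb P(A_E,\ \|M\|\ge r)\le2e^{-\lambda}P^h(A_n,\ \|M\|\ge r)^{1/2}.$$
Let $E$ increase to $D$, and divide by $\mathbb P(A_n)$ using Proposition 4.3. □

*Proof of Theorem 2.2-(b).* Fix $\tau>0$ with $\tau C_0\le1$ and $\tau dC_0^2\le\gamma$, and let $\eta=\tau\gamma/3$. Then $\|\Sigma\|_{op}\le2$ everywhere. On $D$,
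$$\|\Sigma\|_{HS}^2=dn-2\tau\operatorname{div}F+\tau^2\|DF\|^2_{HS}\le(d-3\eta)n.$$

We use the seminorm given by $\|y\|_m^2=\sum_{k=1}^m|y_{k/m}-y_{(k-1)/m}|^2$, for which $\|X\|_m^2=nV_m(L_n)$. Choose $\theta\in(0,1/8)$ with $(d-3\eta)/(1-8\theta)\le d-\frac52\eta$.

Apply Lemma 3.1 successively on the $m$ time intervals to $M$ stopped at the exit time from $D$. On $A_n$, the stopped martingale is $M$ itself. Markov's inequality gives, for every $h$,
$$P^h\big(A_n,\ \|M\|_m^2\ge(d-2\eta)n\big)\le e^{-\theta m(d-2\eta)n}\,e^{\theta m(d-\frac52\eta)n}=e^{-\theta\eta mn/2}.$$

By (6), $\|X-Y\|_m\le2\varepsilon\sqrt{mn}$. If $m\le an^{2/d}$ with $2\sqrt a\le\sqrt{d-\eta}-\sqrt{d-2\eta}$, then $V_m(L_n)\ge d-\eta$ implies $\|Y\|_m^2\ge(d-2\eta)n$. Lemma 4.4 now yields
$$\mathbb P(V_m(L_n)\ge d-\eta\mid A_n)\le2\exp(Cn-\theta\eta mn/4).$$
This is at most $e^{-\theta\eta mn/8}$ when $m\ge m_0:=8(C+1)/(\theta\eta)$. □

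Next, apply Lemma 4.4 with $\tau=0$ and $\|y\|^2=\sum_i[y^i]^2$. In this case $M$ is a Brownian motion under each $P^h$. By (5), for large $n$ and all $r>0$,
$$\mathbb P\Big(\int[\omega]^2\,dL_n\ge r\ \Big|\ A_n\Big)\le\exp(Cn-\theta_0rn/2). \tag{15}$$

**4.6. The interval $(q,c_*)$ is not empty.**

**Proposition 4.5.** *If $\rho$ is a smooth positive probability density, then $q(\rho)<c_*(\rho)$.*

*Proof.* We improve a random sample by separating its close pairs. For $x\in S^n$, an optimal coupling gives probability measures $m_i$ such that
$$\sum_im_i=n\rho,\qquad nW(\mu_x,\rho)=\sum_i\int|y-x_i|\,m_i(dy).$$
Consider two indices $i\neq j$ and put $\sigma=m_i+m_j$. Moving $x_j$ onto $x_i$ raises the last sum by at most $|x_i-x_j|$.

Take $x_i$ as the origin and identify $S$ with $[-\frac12,\frac12)^d$. Since $\sigma$ has mass 2 and $\sigma\le n\rho$, splitting the integral at $|y|=\varepsilon$ gives
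$$\int|y|^{-1}\,\sigma(dy)\le C_1/\varepsilon,$$
where $C_1$ depends only on $d$ and $\rho$.

For some coordinate vector $e$, the function $\phi(y)=e\cdot y/|y|$ satisfies $\int|\phi|\,d\sigma\ge2/d$. Split $\sigma$ at a median $\bar\phi$ of $\phi$ into two probability measures $\sigma^+$ and $\sigma^-$, carried by $\{\phi\ge\bar\phi\}$ and $\{\phi\le\bar\phi\}$. Changing $e$ into $-e$ if necessary, we may assume $\bar\phi\ge0$. With $\alpha^\pm=\int\phi\,d\sigma^\pm$,
$$\frac2d\le\int|\phi-\bar\phi|\,d\sigma+2\bar\phi\le3\alpha^+-\alpha^-.$$
Thus one of the two numbers $\alpha^\pm$, say $\alpha$, satisfies $|\alpha|\ge1/(2d)$.

Assign $\sigma^+$ and $\sigma^-$ to the two particles at the origin. Move the particle which corresponds to $\alpha$ to $z=s\operatorname{sgn}(\alpha)e$, with $s=\varepsilon/(2dC_1)$. Since
$$|y-z|\le|y|-\frac{z\cdot y}{|y|}+\frac{|z|^2}{2|y|},$$
the cost decreases by at least $s/(2d)-C_1s^2/(2\varepsilon)=2g\varepsilon$, where $g=1/(16d^2C_1)$. If $|x_i-x_j|\le g\varepsilon$, the net gain is at least $g\varepsilon$. The gains from disjoint pairs add up.

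Now let the $x_i$ be independent with law $\rho$. Divide $S$ into equal cubes of diameter between $g\varepsilon/2$ and $g\varepsilon$. Their number is of order $n$, and each has $\rho$-mass of order $1/n$. For large $n$, the expected number of cubes containing at least two points is therefore at least $an$. Choosing one pair in each such cube and taking expectations, we obtain
$$\min_xW(\mu_x,\rho)\le w_n(\rho)-ag\varepsilon.$$
By (3), $q(\rho)\le c_*(\rho)-ag$. □

**4.7. Collecting the results.** Theorem 2.1 was proved in Sections 4.1 and 4.3. In Theorem 2.2, the inequality $q(\rho)<c_*(\rho)$ is Proposition 4.5. Statement (a) follows from Proposition 4.3 and Theorem 2.1-(b), and (b) was proved in Section 4.5.

For (c) and (d), note that $V_m$ is affine and lower semicontinuous, since its integrand is continuous and nonnegative. This integrand tends to $d$ in $R$-probability as $m\to\infty$. If $Q^{ac}$ is the absolutely continuous part of $Q$, Fatou's lemma gives
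$$\liminf_mV_m(Q)\ge d\,Q^{ac}(\Omega). \tag{16}$$
In particular, if $Q\ll R$, the open set $G_m=\{V_m>d-\eta\}$ contains $Q$ for all large $m$. Taking such an $m\ge\max(m_0,r/a)$ in (b) proves (c).

The sets $\{Q;\ \int[\omega]^2\,dQ\le r\}$ are compact, so (15) gives tightness. By (b), every limit law gives zero mass to each open set $G_m$ with $m\ge m_0$. It is therefore carried by $\mathcal Z$.

The law of $X^1$ given $A_n$ is $\mathbb E[L_n\mid A_n]$. Its limit points are barycentres of these limit laws, so they belong to $\mathcal Z$. Finally, (16) shows that $Q^{ac}(\Omega)\le1-\eta/d$ for $Q\in\mathcal Z$. This proves (d). □

## 5. The proof of Lemma 4.1

The idea is that nearly optimal test functions can be found close to a deterministic profile. By concavity this profile can be taken periodic, and repeating it on a fine grid makes it uniformly small.

Let $\mathcal L$ be the set of 1-Lipschitz functions on $K_0$ with zero mean. It is convex and compact for the uniform norm, and its elements are bounded by $\sqrt d$. Given that $\Pi_t$ has $N$ points, $\sup_{f\in\mathcal L}\Pi_t(f)$ is $N$ times the Wasserstein distance between a uniform $N$-sample and the uniform law. By the definition of $\kappa$,
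$$\lim_{t\to\infty}e_t(\mathcal L)=\kappa. \tag{17}$$

We shall use the following scaling rule. If $K=z+sK_0$ is a subcube and $G(y)=s\,g((y-z)/s)$ on $K$, then
$$\sigma_t(G\mathbf 1_K)=s^d\sigma'(g), \tag{18}$$
where $\sigma'$ is a copy of $\sigma_{ts^d}$.

Fix an integer $k\ge3$ and put $\theta=1/k$. Below, $o(1)$ refers to $t\to\infty$ with $\theta$ fixed.

*Step 1: the boundary layer.* Let $\mathcal N$ be the set of 1-Lipschitz functions on $K_0$ which vanish on $[\theta,1-\theta]^d$. The rest of $K_0$ consists of at most $2dk^{d-1}$ cubes $K$ of side $\theta$. On each of them, split a function of $\mathcal N$ into its mean and a centered part.

By (17) and (18), the centered parts contribute at most $\kappa\theta^d+o(1)$ per cube. The means contribute $o(1)$, because they are bounded by $\sqrt d$ and $\mathbb E|\sigma_t(K)|\le t^{1/d-1/2}$. Hence
$$e_t(\mathcal N)\le2d\kappa\theta+o(1). \tag{19}$$

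*Step 2: a deterministic profile.* For $u\in\mathcal L$, put $\mathcal L(u)=\{f\in\mathcal L;\ \|f-u\|_\infty\le\theta^2\}$. Finitely many of these sets cover $\mathcal L$. By (P3), the variance of $\sup_{\mathcal L(u)}\sigma_t$ is at most $d\,t^{2/d-1}$, which tends to 0. With (17), this gives a deterministic $u_t\in\mathcal L$ such that
$$e_t(\mathcal L(u_t))\ge\kappa-o(1). \tag{20}$$

The function $u\mapsto e_t(\mathcal L(u))$ is concave, since
$$\alpha\mathcal L(u)+(1-\alpha)\mathcal L(u')\subset\mathcal L(\alpha u+(1-\alpha)u'),\qquad0\le\alpha\le1.$$
It is also invariant under the reflections $y_j\mapsto1-y_j$ of the cube. We may therefore average $u_t$ over the group they generate without losing (20). After this, $u_t$ takes the same values at corresponding points of opposite faces.

*Step 3: prescribing the boundary values.* Let $\psi=\min\{1,\operatorname{dist}(\cdot,\partial K_0)/\theta\}$. Let $\mathcal G_t$ be the set of $(1+\theta)$-Lipschitz functions which are bounded by $\sqrt d$ and equal to $u_t$ on $\partial K_0$.

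For $f\in\mathcal L(u_t)$, the function $g=\psi f+(1-\psi)u_t$ belongs to $\mathcal G_t$, because
$$\nabla g=\psi\nabla f+(1-\psi)\nabla u_t+(f-u_t)\nabla\psi.$$
Moreover, $f-g\in3\mathcal N$. By (19) and (20),
$$e_t(\mathcal G_t)\ge\kappa-6d\kappa\theta-o(1). \tag{21}$$

*Step 4: tiling.* Let $\mathcal H$ be the set of $(1+\theta)$-Lipschitz functions on $K_0$ which are bounded by $\sqrt d\,\theta^2$. Cut $K_0$ into cubes of side $\theta^2$ and put $t'=t\theta^{2d}$.

On each cube, place an arbitrary element of $\mathcal G_{t'}$, rescaled as in (18). By Step 2 the boundary values agree, so the resulting function belongs to $\mathcal H$. Optimizing separately on each cube gives
$$e_t(\mathcal H)\ge e_{t'}(\mathcal G_{t'}).$$

Put $A=1+\theta+\sqrt d\,\theta$. For $G\in\mathcal H$, we have $\psi G\in A\mathcal L_0$ and $(1-\psi)G\in A\mathcal N$. Therefore $e_t(\mathcal H)\le A\,(e_t(\mathcal L_0)+e_t(\mathcal N))$. Together with (19) and (21), this yields
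$$\liminf_{t\to\infty}e_t(\mathcal L_0)\ge\frac{\kappa-6d\kappa\theta}{1+\theta+\sqrt d\,\theta}-2d\kappa\theta.$$
Letting $k\to\infty$ completes the proof. □

## References

[1] F. Barthe, C. Bordenave. *Combinatorial optimization over two random point sets.* Séminaire de Probabilités XLV, Lecture Notes in Math. 2078, 2013, 483-535.

[2] P. Cattiaux, N. Gozlan. *Deviations bounds and conditional principles for thin sets.* Stochastic Process. Appl. 117, 2007, 221-250. Numbering as in arXiv:math/0510257.

[3] P. Cattiaux, C. Léonard. *Large deviations and Nelson processes.* Forum Math. 7, 1995, 95-115.

[4] L.-P. Chaintron, G. Conforti, J. Reygner. *Gibbs principle with infinitely many constraints: optimality conditions and stability.* 2024, arXiv:2410.20858.

[5] I. Csiszár. *Sanov property, generalized I-projection and a conditional limit theorem.* Ann. Probab. 12, 1984, 768-793.

[6] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Springer (1998).

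[7] S. Dereich, M. Scheutzow, R. Schottstedt. *Constructive quantization: approximation by empirical measures.* Ann. Inst. H. Poincaré Probab. Statist. 49, 2013, 1183-1203.

[8] V. Dobrić, J.E. Yukich. *Asymptotics for transportation cost in high dimensions.* J. Theoret. Probab. 8, 1995, 97-118.

[9] R.L. Dobrushin. *On the Poisson law for distributions of particles in space.* Ukrain. Mat. Zh. 8, 1956, 127-134.

[10] M. Huesmann, M. Goldman, D. Trevisan. *Asymptotics for random quadratic transportation costs.* 2024, preprint.

[11] M. Huesmann, A. Wachtel. *Asymptotic transportation cost of the optimal matching subject to different boundary conditions.* 2026, arXiv:2611.17066.

[12] C. Kipnis, S.R.S. Varadhan. *Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions.* Comm. Math. Phys. 104, 1986, 1-19.

[13] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press (2017).

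[14] L. Le Cam. *An approximation theorem for the Poisson binomial distribution.* Pacific J. Math. 10, 1960, 1181-1197.

[15] C. Léonard. *A convex optimization problem arising from probabilistic questions.* CMAP, École Polytechnique, R.I. 506, 2003.

[16] T.J. Lyons, W.A. Zheng. *A crossing estimate for the canonical process on a Dirichlet space and a tightness result.* Astérisque 157-158, 1988, 249-271.

[17] H. Spohn. *Tracer diffusion in lattice gases.* J. Stat. Phys. 59, 1990, 1227-1239.

[18] D.W. Stroock, O. Zeitouni. *Microcanonical distributions, Gibbs states, and the equivalence of ensembles.* In: Random Walks, Brownian Motion, and Interacting Particle Systems, Birkhäuser (1991), 399-424.
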